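\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{No Step Size Rule Improves the Sparsity Threshold\\ of Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard thresholding pursuit keeps $T$ variables, minimizes the loss over them, and uses a gradient step to select the next $T$ variables. With a constant step size it finds the $K$-sparse minimizer of a convex loss with condition number $\kappa$ whenever $T>\kappa^2K/4$. Line searches and other data-driven rules have been proposed in order to weaken conditions of this kind. We prove that $\kappa^2K/4$ is asymptotically the exact threshold for all step size rules. Below it there is a loss on which the method, started from zero, makes essentially no progress, even if its steps may be arbitrarily long, may increase the loss, and are chosen with knowledge of the solution. The order $\kappa^2K$ remains necessary in linear regression with normalized columns and in logistic regression. As a consequence, the worst-case prediction error of the method exceeds that of the Lasso by a factor of order $\kappa$, whatever step sizes are used.
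\end{abstract}

{\bf Key words.} Support recovery, hard thresholding pursuit, line search, condition number, lower bound.

\section{Introduction}

Many estimation problems with a sparsity assumption lead to
\begin{equation}\label{prob}
\min_{\beta\in\mathbb R^p}F(\beta)\quad\text{subject to}\quad\|\beta\|_0\le T,
\end{equation}
where $F$ is a smooth convex loss and the target $\beta^*$ has $K\le T$ nonzero entries. A widely used approach to (\ref{prob}) alternates between minimizing $F$ over an active set and replacing that set by the $T$ largest entries of $|\beta-\tau\nabla F(\beta)|$. It is known as hard thresholding pursuit (HTP) \cite{F11,YLZ18} and as support detection and root finding \cite{HJL18}. Orthogonal matching pursuit with replacement \cite{JTD11} and splicing \cite{ZWZ20} are close relatives.

The guarantees for HTP depend on the ratio $\kappa=M/m$ of the restricted smoothness and strong convexity constants. They use a step size of order $1/M$ and require $T$ to be of order $\kappa^2K$ \cite{JTK14,SL17,YLZ18}. The statistical error grows in proportion to $T$, so this requirement is costly. Other methods need only $T=O(\kappa K)$, at the price of a different thresholding operator \cite{LB20} or an adaptive regularizer \cite{AS21,AS22}. For sparse optimization in polynomial time, that exponent of $\kappa$ is optimal under a small-set expansion hypothesis \cite{LMW26}.

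One may hope to obtain the same improvement by choosing the step size well. Li, Jiao, Lu and Kang \cite{LJLK21} equip HTP with an Armijo line search, call the result SDARL, and prove an error bound that places no restriction on $\kappa$. Their bound holds for the iterates produced before the algorithm stops, so it leaves open whether the algorithm stops near $\beta^*$. The known lower bounds do not settle the matter either. They concern iterative hard thresholding with a short step \cite{LB20,AS22} or the replacement of one variable at a time \cite{AS21}, and each exhibits a fixed point of that particular update. In contrast, a long enough step leaves every point at which the gradient is nonzero. In smooth convex optimization, occasional long steps that increase the loss do improve the dependence on $\kappa$ \cite{AP25}. We therefore ask how small $T$ can be under the best possible step size rule.

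\subsection{Contribution}

We show that the best rule is asymptotically no better than the constant step $1/M$, even in the leading constant. The constant step succeeds when $T>\kappa^2K/4$ (Theorem \ref{upper}). For large $K$ and $\kappa$, we construct a single loss on which every sequence of step sizes fails, simultaneously for all $T$ between a constant multiple of $\kappa K$ and $(1-\epsilon)\kappa^2K/4$ (Theorem \ref{lower}). The proof replaces the fixed points of earlier work by a large family of active sets that no step can leave.

We then show that the order $\kappa^2K$ is needed in the models for which HTP is used in practice. These are least squares with normalized columns (Theorem \ref{ls}) and linear and logistic regression with Gaussian covariates (Theorem \ref{random}). It follows that the prediction rate $\kappa^2K\sigma^2\log p/n$ of HTP cannot be improved by any step size rule (Theorem \ref{risk}).

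\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_+=\max\{x,0\}$, and $\mathbf 1_B$ for the indicator vector of a set $B$. The support of $\beta^*$ is $\A^*$. For an index set $\A$, let $\beta(\A)$ be the minimizer of $F$ among vectors supported on $\A$, and let $d(\A)=-\nabla F(\beta(\A))$. Thus $d(\A)$ vanishes on $\A$. A \emph{top-$T$ set} of a vector consists of $T$ indices at which it is largest in absolute value, with ties broken arbitrarily. The class of $m$-strongly convex functions with $M$-Lipschitz gradient is $\mathcal F_{m,M}$. The condition number of a design $X$ means that of $X^\top X$.

\subsection{Organization}

Section \ref{method} defines the class of algorithms. Section \ref{analysis} gives the sharp threshold, Section \ref{regression} treats regression models, and Section \ref{conclusion} lists what remains open. The proofs are collected in the Appendix.

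\section{Methodology}\label{method}

\subsection{HTP with arbitrary step sizes}

We leave the choice of the step size completely free.

\begin{framed}
\noindent{\bf HTP with a step size rule}
\vskip1mm\hrule\vskip1mm
\noindent{\bf Step 0} Fix $T$. Let $\A^0$ be a top-$T$ set of $\nabla F(0)$, and put $t=0$.\\
{\bf Step 1} Compute $\beta(\A^t)$ and $d(\A^t)$.\\
{\bf Step 2} Choose any $\tau^t>0$.\\
{\bf Step 3} Let $\A^{t+1}$ be a top-$T$ set of $\beta(\A^t)+\tau^td(\A^t)$. Increase $t$ and return to Step 1.
\end{framed}

We call $\A^0$ a \emph{cold start}. The choice in Step 2 may be random, and it may depend on the whole function $F$ and hence on $\beta^*$. SDARL started from zero is the special case in which $\tau^t$ is found by backtracking.

\subsection{Exchanges and traps}

A set $\A'$ with $|\A'|=|\A|$ is an \emph{exchange} of $\A$ if
\begin{equation}\label{exch}
\begin{aligned}
|\beta_i(\A)|&\le|\beta_{i'}(\A)|&&\text{for all } i\in\A\setminus\A',\ i'\in\A\cap\A',\\
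|d_j(\A)|&\ge|d_{j'}(\A)|&&\text{for all } j\in\A'\setminus\A,\ j'\notin\A\cup\A'.
\end{aligned}
\end{equation}
In words, some of the smallest coefficients leave and equally many of the largest gradient entries enter. The \emph{size} of the exchange is $|\A'\setminus\A|$. Since $\beta(\A)$ and $d(\A)$ have disjoint supports, Step 3 performs an exchange for every $\tau^t>0$.

A set is \emph{reachable} if it arises from a cold start by finitely many exchanges. Our lower bounds hold for all reachable sets. They therefore also cover methods that choose the size of the exchange directly, such as the splicing step of \cite{ZWZ20} on a normalized design. To prove them we exhibit a \emph{trap}: a family of sets that contains every cold start, is closed under exchanges, and has no member containing $\A^*$.

Exchanges do not change when a constant is added to $F$, or when $F$ or its argument is multiplied by a positive number. Traps also survive small perturbations.

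\begin{lemma}\label{stable}
Let $F$ be a strongly convex quadratic on $\mathbb R^p$. There are $\rho,\eta>0$ such that the following holds. If $G$ is differentiable and convex, and $|G(\beta)-F(\beta)|\le\eta$ for $\|\beta\|\le\rho$, then $G$ has a minimizer on every coordinate subspace, and every set reachable for $G$ is reachable for $F$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{pstable}.
\end{proof}

\section{Convergence Analysis}\label{analysis}

We study the noiseless case, in which the target minimizes the loss exactly.

\begin{assumption}\label{ass}
The loss $F$ is convex and differentiable, $\nabla F(\beta^*)=0$, and $\|\beta^*\|_0=K\le T$. There are $0<m\le M$ such that, whenever $\|\beta-\beta'\|_0\le2T$,
\[
\frac m2\|\beta-\beta'\|^2\le F(\beta)-F(\beta')-\langle\nabla F(\beta'),\beta-\beta'\rangle\le\frac M2\|\beta-\beta'\|^2 .
\]
We put $\kappa=M/m$.
\end{assumption}

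The benchmark is the constant step.

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold and let $T>\kappa^2K/4$. From any initial set of size $T$, HTP with $\tau^t=1/M$ reaches $\beta^*$ in finitely many iterations.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{pupper}.
\end{proof}

\begin{remark}
Up to the constant, Theorem \ref{upper} is known \cite{JTK14,SL17,YLZ18}, and its proof is a standard stationarity argument. The same leading constant appears in R.~Y.~Zhang's threshold for spurious local minima of overparameterized low-rank factorizations \cite{Z22}.
\end{remark}

Our main result is that no other choice of steps does better.

\begin{theorem}\label{lower}
For every $\epsilon\in(0,1)$ there is $N$ such that the following holds for all $K\ge N$, $\kappa\ge N$ and $p\ge\kappa^2K$. There is a loss $F\in\mathcal F_{m,M}$ on $\mathbb R^p$, with $M/m=\kappa$, whose minimizer $\beta^*$ has exactly $K$ nonzero entries, all equal, such that for every $T$ with
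\[
N\kappa K\le T\le(1-\epsilon)\,\frac{\kappa^2K}{4},
\]
every reachable set $\A$ of size $T$ satisfies
\[
\A^*\not\subseteq\A\qquad\text{and}\qquad\|\beta(\A)-\beta^*\|\ge(1-\epsilon)\|\beta^*\|.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{plower}.
\end{proof}

\begin{remark}
The loss is well conditioned on all of $\mathbb R^p$, there is no noise, and no coefficient is weak. The same loss serves for the whole range of $T$, so trying many model sizes in that range from cold starts does not help. Applying the theorem with a smaller condition number gives a failing loss for each $T$ down to a constant multiple of $K$. In particular, the restriction of the error bound in \cite{LJLK21} to iterates before termination cannot be removed, for SDARL or for any other line search.
\end{remark}

\begin{remark}
The idea of the construction is as follows. Most of the true variables form a block $B$. They have substantial gradients, so a long step can always bring them in. Ahead of them in the gradient ranking stands the inactive half of a cycle $J$ of irrelevant variables, and a step long enough to admit $B$ must also rotate this cycle by half a turn. The remaining true variables form four small groups, each switched off while the corresponding quarter of the cycle is active. The half turn switches on a group that the step has just left out. That group now has the largest gradients, and admitting it expels $B$ again.
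\end{remark}

\begin{remark}
The refitting in Step 1 matters. Hard thresholding multiplies the squared distance to a $K$-sparse vector by at most $1+(r+\sqrt{r^2+4r})/2$, where $r=K/T$ \cite{SL18}. On $\mathcal F_{m,M}$, a gradient step of size $2/(m+M)$ multiplies the distance to $\beta^*$ by at most $(\kappa-1)/(\kappa+1)$. Hence iterative hard thresholding, which does not refit, converges once $T\ge(1+o(1))\kappa^2K/16$. In part of the range of Theorem \ref{lower} it therefore succeeds with a constant step, while HTP fails with all steps.
\end{remark}

\section{Regression models}\label{regression}

The loss in Theorem \ref{lower} is obtained by convex interpolation. A second, explicit construction shows that the order $\kappa^2K$ is also necessary for the usual regression losses.

\subsection{Linear regression}

Here $F(\beta)=\|y-X\beta\|^2/(2n)$. We call $X\in\mathbb R^{n\times p}$ \emph{normalized} if all its columns have length $\sqrt n$.

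\begin{theorem}\label{ls}
There is an absolute constant $C\geq 1$ with the following property. Let $K\ge2$ be even, $T\ge2K$ and $n\ge p\ge2T$. There are a normalized design $X$ with condition number at most $C\sqrt{T/K}$ and a vector $\beta^*$ with $K$ nonzero entries, all in $[1,\sqrt2]$, such that for $y=X\beta^*$ every reachable set of size $T$ contains exactly half of $\A^*$.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{pls}.
\end{proof}

\begin{remark}
We assume $n\ge p$ only to bound the unrestricted condition number. The trap involves $2T$ columns, and any number of columns orthogonal to these may be added without affecting it.
\end{remark}

A small $T$ thus risks missing the signal, while a large $T$ fits noise. Together these effects determine the statistical price of HTP.

\begin{theorem}\label{risk}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $K\ge4$, $\kappa\ge\kappa_0$, $\sigma>0$ and $n\ge p\ge(\kappa^2K)^2$. For every $T\le p/4$ there are a normalized design $X$ with condition number at most $\kappa$ and a vector $\beta^*$ with $\|\beta^*\|_0\le K$ such that, for $y\sim\mathcal N(X\beta^*,\sigma^2I)$, with probability at least $1/2$ every reachable set $\A$ of size $T$ satisfies
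\[
\frac1n\|X(\beta(\A)-\beta^*)\|^2\ge c\,\kappa^2\,\frac{\sigma^2K\log p}{n}.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{prisk}.
\end{proof}

\begin{remark}
This is the rate that the analysis of \cite{JTK14} yields for a constant step and $T$ of order $\kappa^2K$. The designs in Theorem \ref{risk} satisfy $X^\top X/n\succeq I/\kappa$, so on all of them the Lasso has prediction error $O(\kappa\sigma^2K\log p/n)$ \cite{BRT09}.
\end{remark}

\subsection{Random designs and logistic regression}

For logistic regression the loss is $F(\beta)=n^{-1}\sum_i[\log(1+e^{X_i^\top\beta})-y_iX_i^\top\beta]$. The next result shows that collecting more data does not remove the trap.

\begin{theorem}\label{random}
Fix an even $K\geq 2$, $T\ge2K$ and $p\ge2T$. There are a correlation matrix $\Sigma$ with condition number at most $C\sqrt{T/K}$ and a vector $\beta^*$ with $K$ nonzero entries such that the following holds. Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$, and let the responses follow either the logistic model or the linear model with Gaussian noise of fixed variance. With probability tending to one as $n\to\infty$, every reachable set of size $T$ contains exactly half of $\A^*$.
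\end{theorem}
\begin{proof}
This is proved in Appendix \ref{prandom}.
\end{proof}

\section{Conclusion}\label{conclusion}

A line search spares the user from knowing $M$, but it cannot lower the model size that HTP needs in the worst case. That size is $(1/4+o(1))\kappa^2K$ for the constant step and for the best possible rule alike. For least squares we have determined the order $\kappa^2K$, but not the constant. Our results keep $T$ fixed during a run. They do not apply to methods that enlarge the active set gradually, such as orthogonal matching pursuit or the warm-started version of SDARL in \cite{LJLK21}. We do not know whether step sizes can lower the exponent of $\kappa$ for iterative hard thresholding without refitting.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{stable}}\label{pstable}

If the lemma fails, it fails for a sequence $G_l$ with $|G_l-F|\le1/l$ on the ball of radius $l$. Fix $\A$ and $r>0$. On the sphere of radius $r$ about $\beta(\A)$ in the coordinate subspace, $F$ exceeds $F(\beta(\A))$ by a fixed positive amount. For large $l$ the same is true of $G_l$. By convexity, $G_l$ then has minimizers on that subspace, and all of them lie inside the sphere. Hence they converge to $\beta(\A)$. Moreover $\nabla G_l\to\nabla F$ uniformly on bounded sets \cite[Theorem 25.7]{R70}, so the corresponding gradients converge as well.

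If $\A'$ is not an exchange of $\A$ for $F$, one of the inequalities (\ref{exch}) is strictly violated, and it remains violated for $G_l$ when $l$ is large. The same applies to sets that are not cold starts. There are finitely many sets, so $G_l$ satisfies the conclusion for large $l$, a contradiction. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

Let $|\A|=T$, $\beta=\beta(\A)$ and $d=d(\A)$. If $\A^*\subseteq\A$, then $\beta=\beta^*$. Otherwise put
\[
k=|\A^*\setminus\A|\ge1,\qquad w=\|\beta^*_{\A^*\setminus\A}\|>0,\qquad a=\min_{i\in\A}|\beta_i|.
\]
We claim that $\|d\|_\infty>Ma$. Suppose not. Since $|\A\setminus\A^*|=T-K+k$, strong convexity gives
\[
m\big(w^2+(T-K+k)a^2\big)\le m\|\beta-\beta^*\|^2\le\langle d,\beta^*-\beta\rangle\le Ma\sqrt k\,w .
\]
Thus $a>0$, and the arithmetic--geometric mean inequality yields $4/\kappa^2\le k/(T-K+k)\le K/T$. This contradicts the hypothesis.

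Let $\theta$ be the restriction of $\beta+d/M$ to the next active set. It is a best $T$-term approximation of $\beta+d/M$, and by the claim $\beta$ is not. Hence $\|\theta-\beta-d/M\|<\|d/M\|$, that is, $\langle d,\theta-\beta\rangle>\frac M2\|\theta-\beta\|^2$. Smoothness gives $F(\theta)<F(\beta)$, and refitting cannot increase the loss. So no active set repeats before $\beta^*$ is reached. \qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}

We prescribe the value and gradient of $F$ at finitely many points. For two triples $P=(x,g,f)$ and $P'=(x',g',f')$ put
\[
\Delta_{m,M}(P,P')=f-f'-\langle g',x-x'\rangle-\frac m2\|x-x'\|^2-\frac{\|g-g'-m(x-x')\|^2}{2(M-m)} .
\]

\begin{lemma}[Taylor, Hendrickx and Glineur {\cite[Theorem 4]{THG17}}]\label{interp}
Let $0\le m<M$. A finite family of triples has the form $(x,\nabla F(x),F(x))$ for some $F\in\mathcal F_{m,M}$ if and only if $\Delta_{m,M}\ge0$ for all ordered pairs in the family.
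\end{lemma}

\paragraph{Step 1: parameters and coordinates.}
Put $\delta=\epsilon/100$. Constants in $O(\cdot)$ depend only on $\delta$, and $N\ge1/\delta$ is taken large in terms of $\delta$. Define
\[
M=1+2\delta,\qquad m=\frac M\kappa,\qquad\mu=\frac m{1-\delta},\qquad\Lambda=\frac1\delta,
\]
\[
\ell=\lceil\delta K\rceil,\qquad k=K-4\ell,\qquad V=\frac{K-10\ell}4,\qquad T_0=\lfloor V/\mu^2\rfloor .
\]
Then $\ell\le2\delta K\le k$, and $1/\kappa\le\mu\le2/\kappa<\delta$ for large $N$. Also
\[
V/\mu^2\ge(1-20\delta)(1-3\delta)^2\kappa^2K/4\ge(1-\epsilon)\kappa^2K/4,
\]
so every $T$ in the theorem is at most $T_0$. Let $q=C_1K$, where the integer $C_1=C_1(\delta)$ is fixed in Step 4.

We use the following disjoint sets of coordinates:
\begin{itemize}
\item a block $B$ of size $k$;
\item four ordered blocks $E_i=\{e_{i,1},\dots,e_{i,k}\}$, $i=1,\dots,4$;
\item a cycle $J$ of length $4q$, divided into consecutive quarters $J_1,\dots,J_4$;
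\item a block $Z$ of size $2T_0$.
\end{itemize}
There are $O(K)$ coordinates outside $Z$, and at most $\kappa^2K$ in all. Until the end of the proof we work in these coordinates only. Set
\[
\A^*=B\cup\{e_{i,u}:1\le i\le4,\ 1\le u\le\ell\},\qquad\beta^*=\frac1{2\mu}\mathbf 1_{\A^*},
\]
so that $|\A^*|=K$.

Let $\C$ be the family of sets $\A$ with $N\kappa K\le|\A|\le T_0$ such that
\begin{itemize}
\item[(a)] $\A\cap J$ is an arc of length $2q$;
\item[(b)] for some $i$, the set $\A$ is disjoint from $J_i$ and from $\{e_{i,1},\dots,e_{i,s}\}$, where $s=|\A\cap B|$.
\end{itemize}
An arc of length $2q$ contains a full quarter, and so does its complement. Thus (b) follows from (a) when $s=0$.

\paragraph{Step 2: the prescribed data.}
For $\A\in\C$, give each coordinate $j$ a \emph{level}
\[
r_j(\A)=\begin{cases}1,&j\in B\cup J,\\ \Lambda\,|J_i\setminus\A|/q,&j\in E_i,\\0,&j\in Z.\end{cases}
\]
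For $r\in[0,\Lambda]$ let
\[
\psi_r(x)=\tfrac12(r-x)_+^2-\mu x+\tfrac\mu2x^2 .
\]
This function belongs to $\mathcal F_{\mu,\mu+1}$, satisfies $\psi_r'(0)=-(r+\mu)$, and is minimized at $x(r)=\max\{1,(r+\mu)/(1+\mu)\}$. Define $P_\A=(b^\A,-d^\A,f^\A)$ by
\[
b^\A_j=\begin{cases}x(r_j),&j\in\A,\\0,&j\notin\A,\end{cases}\qquad
d^\A_j=\begin{cases}0,&j\in\A,\\r_j+\mu,&j\notin\A,\end{cases}\qquad
f^\A=\sum_j\psi_{r_j}(b^\A_j),
\]
where $r_j=r_j(\A)$. For the origin and the target we prescribe
\[
P_0=(0,-d^0,0),\quad d^0=\mathbf 1_{B\cup J_1\cup J_2}+\mu\mathbf 1_Z,\qquad
P_*=\Big(\beta^*,\,0,\,-\frac{2V+K/4}{2\mu}\Big).
\]
For $N\kappa K\le T\le T_0$, every top-$T$ set of $d^0$ consists of $B\cup J_1\cup J_2$ and part of $Z$. It belongs to $\C$, with $i=3$ in (b).

For $d=d^0$, and for $d=d^\A$ with $\A\in\C$, we have
\begin{equation}\label{carry}
2\mu\langle d,\beta^*\rangle=\sum_{j\in\A^*}d_j\ge K-5\ell=2V+K/2 .
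\end{equation}
Indeed, for $d^0$ the sum is $k$. If $s<\ell$, at least $k-\ell$ elements of $B$ lie outside $\A$, and each contributes at least $1$. If $s\ge\ell$, then by (b) the coordinates $e_{i,1},\dots,e_{i,\ell}$ lie outside $\A$ and have level $\Lambda$, so they contribute at least $\ell\Lambda\ge K$. In particular, no member of $\C$ contains $\A^*$.

\paragraph{Step 3: closure under exchanges, for suitably broken ties.}
Fix $\A\in\C$ with $s$ and $i$ as in (b), and choose $h$ with $J_h\subseteq\A$. The coordinates of $E_i$ have the largest possible level $\Lambda$, and those of $E_h$ have level $0$. We arrange the complement of $\A$ in an entry list and $\A$ in an exit list. Each list has five parts, and each of the first four parts has the same length in both lists.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|p{6.3cm}|p{6.3cm}}
Part&Entry list&Exit list\\\hline
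1&$e_{i,s},e_{i,s-1},\dots,e_{i,1}$&$\A\cap B$\\
2&the other inactive coordinates of level greater than $1$, by decreasing level&elements of $\A\cap Z$\\
3&the arc $J\setminus\A$, in clockwise order&the arc $J\cap\A$, in clockwise order\\
4&$B\setminus\A$&in position $u$: $e_{h,u}$ if it is in $\A$, and otherwise an unused element of $\A\cap Z$\\
5&the rest by decreasing level, with $Z$ first among those of level $0$&the rest, by increasing $b^\A_j$
\end{tabular}
\end{center}

Parts 2 and 4 use at most $5k$ elements of $\A\cap Z$. These are available because $|\A\cap Z|\ge N\kappa K-O(K)$. Along the entry list $d^\A_j$ is positive and nonincreasing. Along the exit list $b^\A_j$ is positive and nondecreasing, because it takes its least value $1$ throughout parts 1--4.

Let $\A'$ arise by exchanging the first $a$ elements of the two lists, where $0\le a\le|\A|$. We claim that $\A'\in\C$. Only part 3 affects $J$, and it rotates the arc, so (a) holds. For (b) there are three cases.
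\begin{itemize}
\item Suppose $a\le s$. The arc is unchanged, $|\A'\cap B|=s-a$, and $e_{i,1},\dots,e_{i,s-a}$ are still inactive. So (b) holds with the same $i$.
\item Suppose $a>s$ and no element of part 4 is exchanged. Then $\A'\cap B$ is empty, and (b) follows from (a).
\item Suppose exactly $u\ge1$ elements of part 4 are exchanged. Then $|\A'\cap B|=u$, and the arc has been replaced by its complement, so $\A'\cap J_h=\emptyset$. Those of $e_{h,1},\dots,e_{h,u}$ that were active have left. The others have not entered, since at least $|Z\setminus\A|\ge T_0\ge a$ coordinates precede them in the entry list. So (b) holds with $h$.
\end{itemize}

\paragraph{Step 4: interpolation inequalities within $\C$.}
Let $\A,\A'\in\C$, and let $n_i$ be the number of elements of $J_i$ lying in exactly one of the two sets. The quantity $\Delta_{\mu,\mu+1+\delta}(P_\A,P_{\A'})$ is a sum over coordinates. Each term is the same expression evaluated at two scalar triples of the form $(x,\psi_r'(x),\psi_r(x))$, with $x\in\{0,x(r)\}$.

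If a coordinate has the same level for both sets, its term is nonnegative by Lemma \ref{interp}. This covers $B\cup J\cup Z$. On $[0,1]$ the function $\psi_1$ is quadratic with second derivative $1+\mu$. Hence each coordinate counted by $n_i$ contributes exactly
\[
\frac12-\frac1{2(1+\delta)}=\frac{\delta}{2(1+\delta)} .
\]
For a coordinate in $E_i$, the two levels differ by at most $\Lambda n_i/q$. For either choice of $x$, the scalar triple is a bounded Lipschitz function of $r\in[0,\Lambda]$, with bounds depending only on $\delta$. The term is nonnegative when the levels agree, so it is at least $-C_2n_i/q$ for some $C_2=C_2(\delta)$. Therefore
\[
\Delta_{\mu,\mu+1+\delta}(P_\A,P_{\A'})\ge\sum_{i=1}^4n_i\Big(\frac\delta{2(1+\delta)}-\frac{C_2k}q\Big)\ge0,
\]
once we fix $C_1\ge4C_2/\delta$.

By Lemma \ref{interp}, the triples $P_\A$ come from some $G\in\mathcal F_{\mu,\mu+1+\delta}$. Since $m<\mu$, the function $G$ also lies in $\mathcal F_{m,\mu+1+\delta}$, so $\Delta_{m,\mu+1+\delta}(P_\A,P_{\A'})\ge0$. Moreover $G-\frac m2\|\cdot\|^2$ is strictly convex, so the numerator of the last term of this expression is positive for distinct points. As $M>\mu+1+\delta$, we conclude that
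\[
\Delta_{m,M}(P_\A,P_{\A'})>0\qquad\text{for }\A\ne\A'.
\]

\paragraph{Step 5: interpolation inequalities involving $P_0$ and $P_*$.}
Put $V_\A=\mu^2|\A|$, so that $N\mu K\le V_\A\le V$. We have $\psi_0(1)=-\mu/2$ and $\psi_0(0)=0$, and the $O(K)$ coordinates outside $Z$ carry bounded data. Hence
\[
2\mu f^\A=-V_\A+O(\mu K),\qquad 2\mu\langle d^0,b^\A\rangle=2V_\A+O(\mu K),\qquad\langle d^\A,b^\A\rangle=0,
\]
\[
\mu^2\|b^\A\|^2=V_\A+O(\mu K),\qquad\mu^2\|\beta^*\|^2=K/4,\qquad\mu^2\|b^\A-\beta^*\|^2=V_\A+K/4+O(\mu K).
\]
Since $\mu^2|Z|\le K/2$, every prescribed triple satisfies $\|g\|^2+m^2\|x\|^2=O(K)$. So the last term of $\Delta_{m,M}$ is always $O(K)$.

Write $D=2\mu\Delta_{m,M}$ and recall that $m=(1-\delta)\mu$. Using (\ref{carry}), we obtain the following, each up to an error $O(\mu K)$:
\begin{align*}
D(P_0,P_\A)&=V_\A-(1-\delta)V_\A=\delta V_\A,\\
D(P_\A,P_0)&=-V_\A+2V_\A-(1-\delta)V_\A=\delta V_\A,\\
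D(P_\A,P_*)&=-V_\A+2V+K/4-(1-\delta)(V_\A+K/4)\ge\delta K/4,\\
D(P_*,P_\A)&\ge-(2V+K/4)+V_\A+(2V+K/2)-(1-\delta)(V_\A+K/4)\ge\delta K/4,\\
D(P_0,P_*)&=2V+K/4-(1-\delta)K/4\ge\delta K/4,\\
D(P_*,P_0)&\ge-(2V+K/4)+(2V+K/2)-(1-\delta)K/4=\delta K/4 .
\end{align*}
Because $V_\A\ge N\mu K$ and $\mu\le2/N$, all six quantities are positive when $N$ is large.

\paragraph{Step 6: breaking the ties.}
All interpolation inequalities between distinct triples are now strict, and there are finitely many of them. They therefore survive a small perturbation of the entries of $b^\A$ on $\A$ and of $d^\A$ off $\A$, for all $\A\in\C$. Choose the perturbation so that these entries stay positive, $b^\A$ is strictly increasing along the exit list, and $d^\A$ is strictly decreasing along the entry list.

Lemma \ref{interp} gives $F\in\mathcal F_{m,M}$ with the perturbed data. Its minimizer is $\beta^*$, and $-\nabla F(0)=d^0$. For $\A\in\C$, the vector $b^\A$ is supported on $\A$ and the gradient there vanishes on $\A$. Hence $\beta(\A)=b^\A$ and $d(\A)=d^\A$. The exchanges of $\A$ are exactly those examined in Step 3, so $\C$ is a trap.

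The entries of $b^\A$ are at most $\Lambda+1$. Looking only at the coordinates in $\A^*$, we get
\[
\|\beta(\A)-\beta^*\|\ge\big(1-2\mu(\Lambda+1)\big)\|\beta^*\|\ge(1-\epsilon)\|\beta^*\|
\]
for large $N$. Finally, to reach dimension $p$, add a term $\beta_j^2/2$ for each further coordinate. These coordinates have zero gradient and are never selected, because at least $T_0$ inactive coordinates of $Z$ always have nonzero gradient. \qed

\subsection{Proof of Theorem \ref{ls}}\label{pls}

\paragraph{The design.}
We construct unit vectors $x_j$ and let $X$ have columns $\sqrt n\,x_j$. Then $F(\beta)=\frac12\|\sum_j(\beta_j^*-\beta_j)x_j\|^2$. Put
\[
k=K/2,\qquad R=T-k\ge3k,\qquad a=\sqrt{k/R}\le1/\sqrt3,\qquad\mu=a/9<0.065 .
\]
Define $\Theta\in(0,\pi/2)$ by $\cos\Theta=1-\mu/2$, so that $\sin^2\Theta\le\mu$.

Take $R$ mutually orthogonal planes and a unit vector $z_r$ in the $r$-th plane. Place two columns in that plane, on opposite sides of $z_r$, making the angles
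\[
\frac{r}{2R+1}\,\Theta\qquad\text{and}\qquad\frac{2R+1-r}{2R+1}\,\Theta
\]
with $z_r$. We call these columns \emph{decoys}, and the two in one plane \emph{partners}. Partners make the angle $\Theta$ with each other, and the $2R$ angles above are distinct. Put $u=a\sum_rz_r$, so that $\|u\|^2=k$.

Split $\A^*$ into halves $B$ and $B'$. Orthogonally to the planes, take unit vectors $v_i$, $i\in\A^*$, with pairwise inner products $-c$, where $c=(1-\mu)/(K-1)$. Their Gram matrix has eigenvalues $\mu$ and $1+c\le2$. With $s=\sqrt{1+1/k}\le\sqrt2$, define
\[
x_i=(v_i+u/k)/s,\quad\beta_i^*=s\quad(i\in B),\qquad\qquad x_i=v_i,\quad\beta_i^*=1\quad(i\in B').
\]
The remaining $p-2T$ columns are orthonormal and orthogonal to all of the above. The signal is $\sum_j\beta_j^*x_j=\sum_iv_i+u$.

\paragraph{The condition number.}
Let $X_0$ be the matrix $[x_1,\dots,x_p]$ with $x_i$ replaced by $v_i$ for $i\in B$. Its Gram matrix is block diagonal, with eigenvalues in $[\mu/2,2]$. Write $u=X_0w$, with $w$ supported on the decoys. The entries of $w$ are nonnegative and partners have positive inner product, so $\|w\|^2\le\|u\|^2=k$.

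The matrix $E=w\mathbf 1_B^\top/k$ thus satisfies $\|E\|\le1$ and $E^2=0$. Hence $I+E$ and its inverse $I-E$ have norm at most $2$. Our columns are those of $X_0(I+E)$, with the columns in $B$ divided by $s$. The condition number is therefore at most $(4/\mu)\cdot16\cdot2\le C\sqrt{T/K}$.

\paragraph{The cold start.}
Let $\C$ consist of the sets formed by $k$ elements of $\A^*$ and one decoy from each plane. The entries of $-\nabla F(0)$ are as follows:
\begin{itemize}
\item $(1+\mu)/s>1/\sqrt2$ on $B$;
\item $a\cos\vartheta\in(\mu,1/\sqrt3)$ on a decoy with angle $\vartheta$;
\item $\mu$ on $B'$, and $0$ elsewhere.
\end{itemize}
The cold start thus consists of $B$ and the $R$ decoys with the smallest angles. It belongs to $\C$.

\paragraph{Closure under exchanges.}
Let $\A\in\C$ and $Q=\A\cap\A^*$, and let $\vartheta_r$ be the angle of the active decoy in plane $r$. Put
\[
\xi_i=\frac{\beta_i(\A)}{\beta_i^*}\quad(i\in\A^*),\qquad\Xi=\sum_{i\in Q}\xi_i,\qquad\lambda=1-\frac1k\sum_{i\in B}\xi_i,\qquad\zeta=\frac{a^2}k\sum_r\sin^2\vartheta_r\le\mu .
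\]
In plane $r$ the active decoy fits the vector $a\lambda z_r$. Its coefficient and the entry of $d(\A)$ at its partner are therefore
\begin{equation}\label{plane}
a\lambda\cos\vartheta_r\qquad\text{and}\qquad a\lambda\big(\cos(\Theta-\vartheta_r)-\cos\vartheta_r\cos\Theta\big)=a\lambda\sin\vartheta_r\sin\Theta .
\end{equation}
For $i\in\A^*$, taking the inner product of $\beta_i^*x_i$ with the residual gives
\begin{equation}\label{true}
\beta_i^*d_i(\A)=g_i+c\,\Xi-(1+c)\xi_i,\qquad g_i=\mu+\zeta\lambda\,(\mathbf 1_B)_i .
\end{equation}
This vanishes for $i\in Q$. Summing over $Q$ and using $1+c-ck=\mu+ck$, we get
\[
c\,\Xi=\frac c{\mu+ck}\sum_{i\in Q}g_i,\qquad\xi_i=\frac{g_i+c\,\Xi}{1+c}\quad(i\in Q).
\]
If $\lambda<0$, these formulas give $\xi_i\le2\mu$ and hence $\lambda\ge1-2\mu$, which is absurd. So $\lambda\ge0$. It follows in turn that $\xi_i\ge0$, $\lambda\le1$, $g_i\le2\mu$, $\xi_i\le4\mu$ and $\lambda\ge1-4\mu$.

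The active true variables thus have coefficients in $[0,4\sqrt2\mu]$, and $4\sqrt2<6$. By (\ref{plane}), the active decoys have coefficients at least $9\mu(1-4\mu)(1-\mu/2)>6\mu$. So variables leave in this order: first $Q$, then the decoys by decreasing $\vartheta_r$.

By (\ref{true}), $d_i(\A)\ge\mu/\sqrt2$ on $\A^*\setminus Q$. By (\ref{plane}), the entries of $d(\A)$ at inactive decoys lie in $(0,\mu/\sqrt3]$. All other entries are zero. So variables enter in this order: first $\A^*\setminus Q$, then the partners by decreasing $\vartheta_r$. These account for $T$ variables.

Since $|Q|=|\A^*\setminus Q|=k$, every exchange replaces true variables by equally many true variables, and decoys by their own partners. Hence $\C$ is a trap. \qed

\subsection{Proof of Theorem \ref{risk}}\label{prisk}

Let $\kappa_0=2C$ and $T_1=\kappa^2K/(4C^2)$, so that $K\le T_1\le\sqrt p$. If $T<K$, take $X^\top X=nI$ and $K$ very large coefficients. One of them is always omitted, which proves the bound.

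Suppose $K\le T\le T_1$. Apply Theorem \ref{ls} with sparsity $2\lfloor K/4\rfloor\in[K/4,K/2]$. The resulting design has condition number at most $\kappa$. Multiply its target by $L$, and let $F_L$ be the noisy loss. As $L\to\infty$, the function $b\mapsto L^{-2}F_L(Lb)$ converges in probability to the noiseless loss, uniformly on bounded sets. By Lemma \ref{stable}, for large $L$, with probability at least $1/2$ every reachable set omits a coefficient of size at least $L$. The prediction error is then at least $L^2/\kappa$, which can be made arbitrarily large.

Suppose $T_1<T\le p/4$. Take $X^\top X=nI$ and $\beta^*=0$. For every $\A$ we have $\beta(\A)+d(\A)=\sigma z/\sqrt n$, with the same $z\sim\mathcal N(0,I_p)$. An entering variable is among the $T$ largest inactive entries of $|z|$, and so among the $2T$ largest overall. Every reachable set therefore lies within these $2T$ indices.

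Choose $x$ with $\Pr(|z_1|>x)=2T/p\le1/2$. The Gaussian tail estimate gives $x^2\ge c'\log(p/T)$ for an absolute constant $c'>0$. The number of $j$ with $|z_j|>x$ is binomial with integer mean $2T$, which is also its median. Thus, with probability at least $1/2$, every reachable set has prediction error at least
\[
\frac{c'\sigma^2}nT\log\frac pT\ge\frac{c'\sigma^2}nT_1\log\frac p{T_1}\ge\frac{c'\sigma^2}{2n}T_1\log p ,
\]
because $T\log(p/T)$ is increasing for $T\le p/4$. \qed

\subsection{Proof of Theorem \ref{random}}\label{prandom}

Let $\Sigma$ be the Gram matrix of the vectors $x_j$ in Appendix \ref{pls}, let $b^*$ be the target constructed there, and put $F_0(b)=\frac12(b-b^*)^\top\Sigma(b-b^*)$. We use the fact that finite convex functions which converge on a dense set converge uniformly on bounded sets \cite[Theorem 10.8]{R70}. We take $\beta^*=sb^*$ for a small $s>0$.

In the linear model, the law of large numbers shows that $s^{-2}F(sb)$ converges almost surely to $F_0(b)$ plus a constant. Lemma \ref{stable} gives the claim for any $s>0$.

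In the logistic model, put $G_{s,n}(b)=4s^{-2}(F(sb)-\log2)$. The function $\phi(x)=\log(1+e^x)$ satisfies
\[
\phi(x)=\log2+x/2+x^2/8+O(|x|^3),\qquad\phi'(x)=1/2+x/4+O(x^2).
\]
Since $\mathbb E(y_i\mid X_i)=\phi'(sX_i^\top b^*)$, we have
\[
\mathbb E\,G_{s,n}(b)\to\tfrac12b^\top\Sigma b-b^\top\Sigma b^*=F_0(b)-F_0(0)\qquad(s\to0).
\]
The expectation does not depend on $n$. Take $\rho$ and $\eta$ from Lemma \ref{stable}, and fix $s$ so that the expectation is within $\eta/2$ of its limit on the ball of radius $\rho$. By the law of large numbers, $G_{s,n}$ is within $\eta/2$ of its expectation on that ball with probability tending to one. Lemma \ref{stable} and Theorem \ref{ls} complete the proof. \qed

\end{document}
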